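# Computational Power of Neural Networks: Three Weights Collapse the Kolmogorov Hierarchy, and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Gavaldà and Siegelmann showed that the polynomial-time power of continuous neural networks with Boolean outputs is determined by the Kolmogorov complexity of their weights. We consider the same networks when the answer is given by the larger of two output neurons or, equivalently, when threshold neurons are allowed. Their power turns out to depend on a second parameter, the number of algebraically independent weights. We determine it exactly for every such number and every reasonable complexity bound from $\log\log n$ upwards. One weight gives the advice sequences that are compressible at all lengths. Two weights give those compressible at infinitely many lengths. Three weights give all of P/poly, however slowly the bound grows, and three polynomial-time computable weights give exactly the recursive languages in P/poly. Finally, when the gap between the outputs of a continuous network is required to be at least inverse doubly exponential, the number of polynomial-time computable weights defines a proper infinite hierarchy.

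## 1 Introduction

Suppose that we are handed a recurrent neural net, together with a short and fast program for the digits of each of its weights. We would expect the net to do nothing that we could not do ourselves. Balcázar, Gavaldà and Siegelmann [2] turned this expectation into a theorem: a bound on the Kolmogorov complexity of the weights amounts to the same bound on the advice of a Turing machine. They obtained in this way an infinite hierarchy of nets between P and P/poly.

Their nets have continuous neurons and must produce a full 0 or 1 at the output. A classifier, however, is normally read by comparing two outputs, and the oldest neuron of all, the threshold gate, is not continuous. These features change nothing at the ends of the hierarchy, where the classes are still P and P/poly. The purpose of this paper is to find out whether the information in the weights still governs what happens in between.

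It does so precisely when at most two weights are algebraically independent. Advice can be written so far to the right in the weights that it adds almost nothing to their complexity. With three weights, linear cancellations recover it in polynomial time at every input length. With two, an argument from transcendence theory forces the advice to be simple at infinitely many lengths.

Stated informally, we prove

1. that one comparison at the output is worth any number of threshold neurons, and that each tuple of weights then has exactly the power of one tally oracle;
2. that the characterization of [2] holds for one independent weight, and holds with "all lengths" replaced by "infinitely many lengths" for two;
3. that for three weights the whole hierarchy collapses to P/poly, except for its bottom level, which rises from P to the recursive part of P/poly;
4. and that, under a doubly exponential bound on the precision of the final comparison, every additional polynomial-time computable weight adds power.

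## 2 Preliminaries

### 2.1 The Network Model

A net has finitely many neurons, initially in state 0, which are updated by

$$x_i(t+1)=\varphi_i\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}I_j(t)+c_i\Big). \tag{1}$$

The reals $a_{ij},b_{ij},c_i$ are its *weights*. Write $\rho(z)=\max(z,0)$. Each $\varphi_i$ is either the saturated-linear function $\sigma(z)=\rho(z)-\rho(z-1)$ or the threshold function, which is 1 for $z>0$ and 0 otherwise. A net without threshold neurons is *continuous*.

The input word $x$ arrives bit by bit on line $I_1$ while line $I_2$ carries 1. Afterwards both lines carry 0. There are three distinguished neurons $h,y^+,y^-$. The net *halts* at time $t$ if $h$ is 0 before $t$ and 1 at $t$. Its *score* is then $y^+(t)-y^-(t)$, and the absolute value of the score is the *margin*. The net *decides* $L$ if it always halts, with positive score on $L$ and negative score outside $L$.

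The nets of [2] are the continuous nets with margin 1.

### 2.2 Related Earlier Work

We recall the results that we use or extend. The notation is defined in Sections 2.3 and 3.

- Siegelmann and Sontag proved that, in polynomial time, rational weights give P [17] and real weights give P/poly [16]. We need the first simulation in the following form.

  **Theorem 1** [17] *Every polynomial-time computable function on words is computed in polynomial time by a continuous net with rational weights. The result is emitted on two Boolean neurons, in the same format as the input.* ∎

  Koiran [12] showed that exact sign tests on real constants, in a model that includes ours, still give only P/poly.

- The classes in between were identified in [2].

  **Theorem 2** [2] *Let $\mathcal F$ be reasonable. In polynomial time, continuous nets with margin 1 and weights in $K[\mathcal F,\mathrm{poly}]$ decide exactly the class $\text{Pref-P}/\mathcal F=\mathrm P(K[\mathcal F,\mathrm{poly}])$. One irrational weight suffices.* ∎

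  Cabessa and Strozecki [3] refined the resulting hierarchy and extended it to evolving and stochastic nets. The upper bounds for real weights in both works come from truncating the weights to polynomially many digits, which is not possible for our nets.

- The closest work is that of Gavaldà and Siegelmann [6]. They showed that nets with polynomial net functions and discontinuous neurons compute arbitrarily complex recursive functions, even with polynomial-time computable weights. So the fact that exact tests can extract hard information from easy weights is theirs. A related phenomenon for the left cut of a single real goes back to Ko [10]. These results exhibit particular hard problems. To our knowledge, the classes obtained under a bound on the complexity of the weights had not been identified, nor had their dependence on the number of weights.

- The analog neuron hierarchy (see Šíma [18]) counts the non-threshold neurons of a net with rational weights. We place no limit on the neurons and count the irrational weights.

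### 2.3 Complexity Classes and Polynomials

Logarithms are in base 2, and are rounded up to a positive integer when used as advice bounds. REC is the class of recursive languages.

For a binary sequence $\alpha$, its prefix of length $n$ is $\alpha_{1:n}$. We write $\mathrm P(\alpha)$ for polynomial time relative to the tally set with characteristic sequence $\alpha$, and $\mathrm P(\mathcal A)$ for the union of these classes over $\alpha\in\mathcal A$. The union over all $\alpha$ is P/poly. A recursive language in P/poly lies in $\mathrm P(\alpha)$ for some recursive $\alpha$ [2, proof of Corollary 4.3]. We call $\alpha$ *printable from* an oracle $S$ if $\alpha_{1:n}$ can be computed with oracle $S$ in time polynomial in $n$. In that case $\mathrm P(\alpha)\subseteq\mathrm P(S)$.

A language $L$ is in $\text{Pref-P}/\mathcal F$ if there are $B\in\mathrm P$, $f\in\mathcal F$ and words $z_n$ with $|z_n|\le f(n)$, each a prefix of the next, such that $x\in L\iff\langle x,z_n\rangle\in B$ whenever $|x|\le n$.

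A class $\mathcal F$ of polynomially bounded functions is *reasonable* if it satisfies two conditions. First, it contains the constants and is closed under sums and $O(\cdot)$. Second, for each $f\in\mathcal F$ and polynomial $p$, the function $f\circ p$ is bounded by a nondecreasing member of $\mathcal F$ computable in time polynomial in $n$. This is the notion of [2], with closure under sums and monotonicity made explicit. We call $\mathcal F$ *unbounded* if some member is. The only other reasonable class is $O(1)$.

Polynomials to be evaluated at weights have integer coefficients and a fixed number of variables, and are written out densely. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Its *size* is the least integer $n\ge2$ such that the degree is at most $n$ and the norm is at most $2^n$.

A *prime* is a nonconstant irreducible element of $\mathbb Z[X,Y]$ whose lexicographically leading coefficient is positive. A nonzero element of $\mathbb Z[X,Y]$ of size at most $n$ is an integer times a product of at most $n$ primes. These have size at most $3n$ by Mahler's inequalities [14], and can be found in polynomial time [13, 8].

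## 3 Kolmogorov Complexity and Small Values of Polynomials

Fix a universal Turing machine with polynomial simulation overhead. The first class below is that of [2], which follows Kobayashi [11]. The second asks for compression only infinitely often.

**Definition 3.1** Let $\mathcal F$ be reasonable.

(a) A sequence $\alpha$ is in $K[\mathcal F,\mathrm{poly}]$ if there are $f\in\mathcal F$, a sequence $\beta$ (the *seed*) and a machine that, given $n$, prints $\alpha_{1:n}$ in time polynomial in $n$ while reading at most the first $f(n)$ bits of $\beta$.

(b) A sequence $\alpha$ is in $\text{io-}K[\mathcal F,\mathrm{poly}]$ if there are $f\in\mathcal F$ and a polynomial $p$ such that, for infinitely many $n$, some program of length at most $f(n)$, with no further input, prints $\alpha_{1:n}$ and halts within $p(n)$ steps.

A real is in $K[\mathcal F,\mathrm{poly}]$ if the binary expansion of its fractional part is. We call the reals in $K[O(1),\mathrm{poly}]$ *polynomial-time computable*.

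**Definition 3.2** $\mathcal N_d[\mathcal F]$ is the class of languages decided in polynomial time by nets whose weights lie in $K[\mathcal F,\mathrm{poly}]$ and generate a field of transcendence degree at most $d$ over $\mathbb Q$.

Theorem 3 will show that we get the same class from continuous nets with at most $d$ irrational weights.

The *sign oracle* of a tuple $w\in\mathbb R^k$ is

$$S_w=\{\,Q\in\mathbb Z[X_1,\dots,X_k]\mid Q(w)>0\,\}.$$

Our first lemma says that only a transcendence basis matters. The basis may be empty, in which case its sign oracle is in P.

**Lemma 3.3** Let $u\in\mathbb R^d$ be algebraically independent, and let the entries of $w\in\mathbb R^k$ be algebraic over $\mathbb Q(u)$. There are reals $\zeta$ and $\Delta>0$ and an integer $\kappa$ such that, for every $Q$ of degree at most $t$ and norm at most $2^h$,

$$\Delta^tQ(w)=\sum_{i<\kappa}A_i(u)\,\zeta^i, \tag{2}$$

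where the $A_i$ are integer polynomials of degree $O(t)$ and norm $2^{h+O(t)}$. Moreover, $S_w\in\mathrm P(S_u)$.

*Proof.* Let $\zeta$ be a primitive element of $\mathbb Q(u,w)$ over $\mathbb Q(u)$, of degree $\kappa$. In the basis $1,\zeta,\dots,\zeta^{\kappa-1}$, multiplication by $w_j$ is a matrix over $\mathbb Q(u)$. Let $\Delta\in\mathbb Z[u]$ be a positive common denominator of these matrices. For a monomial $w^\nu$ of degree at most $t$, the number $\Delta^tw^\nu$ is a product of $t$ factors from $\Delta,\Delta w_1,\dots,\Delta w_k$. Each factor acts by a fixed matrix over $\mathbb Z[u]$. This gives (2), with the $A_i$ computable in polynomial time.

The number $\zeta$ is a specified real root of a polynomial over $\mathbb Z[u]$. By Tarski's quantifier elimination [19], the condition $\sum_i a_i\zeta^i>0$ on reals $a_i$ is therefore a fixed Boolean combination of inequalities $G(a,u)>0$, with $G$ an integer polynomial. Substituting $a_i=A_i(u)$ decides whether $Q(w)>0$ with a constant number of queries to $S_u$. ∎

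The next two lemmas limit how many primes can be very small at one point of the plane. The first is a standard resultant estimate.

**Lemma 3.4** Let $P,Q$ be distinct primes of size at most $n$. There is a nonzero $R\in\mathbb Z[X]$ of size at most $2n^2$ such that

$$|R(a)|\le2^{2n^2}\max(|P(a,b)|,|Q(a,b)|)\qquad\text{for all }a,b\in[0,1].$$

If $P$ and $Q$ are polynomials in the same single variable, then $\max(|P|,|Q|)\ge2^{-2n^2}$ throughout $[0,1]$.

*Proof.* If one of $P,Q$ does not involve $Y$, take it as $R$. Otherwise let $R$ be their resultant with respect to $Y$, which is nonzero by Gauss's lemma. The Sylvester matrix has at most $2n$ rows. Its entries have degree at most $n$, and their norms add up to at most $2^n$ in each row. This bounds the size of $R$.

Now set $X=a$, and add to the last column the other columns multiplied by the appropriate powers of $b$. Its entries become numbers $b^iP(a,b)$ and $b^iQ(a,b)$. Expanding along this column gives the inequality, since $2n\cdot2^{n(2n-1)}\le2^{2n^2}$.

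For the last claim, name the variable $Y$. Then $R$ is a nonzero integer. ∎

**Lemma 3.5** Let $a,b\in[0,1]$, with $a$ transcendental. For infinitely many $m$, at most one prime $P$ of size at most $m$ satisfies $|P(a,b)|\le2^{-m^7}$.

*Proof.* We begin with the argument behind Gelfond's transcendence criterion [7]. Suppose that for every large $k$ some prime $P_k\in\mathbb Z[X]$ of size at most $k$ had $|P_k(a)|<2^{-2(k+1)^2}$. Lemma 3.4 would give $P_k=P_{k+1}$ for all large $k$, and this polynomial would vanish at $a$. Hence there are infinitely many $k$ with no such prime.

For such a $k$, put $m=\lfloor\sqrt{k/6}\rfloor$. A nonzero $R\in\mathbb Z[X]$ of size at most $2m^2$ has at most $2m^2$ prime factors, each of size at most $k$. Thus

$$|R(a)|\ge2^{-4m^2(k+1)^2}=2^{-O(m^6)}.$$

By Lemma 3.4, two primes as in the statement would produce such an $R$ with $|R(a)|\le2^{2m^2-m^7}$. This is impossible for large $m$. ∎

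## 4 Equivalence of Nets, Sign Oracles and Tally Oracles

We now determine the power of an individual tuple of weights, with no assumption on its complexity.

**Theorem 3** *Let $u\in(0,1)^d$ be algebraically independent, $d\ge0$. There is a sequence $\tau_u$, printable from $S_u$, such that the following models decide the same languages in polynomial time:*

1. *Nets, possibly with threshold neurons, whose weights are algebraic over $\mathbb Q(u)$.*
2. *Turing machines with oracle $S_u$.*
3. *Turing machines with the tally oracle $\tau_u$.*
4. *Continuous nets in which $d$ connections carry $u_1,\dots,u_d$ and all other weights are rational.*

The main difficulty is that a continuous net cannot amplify a tiny number into a bit in the time available. We avoid amplification by running the rest of the computation at the scale of the tiny number. Two lemmas do this.

Fix $w\in(0,1)^k$. A *register program* acts on a fixed number of real registers, initially $r_1=1$ and all others 0. It is a finite list, without branches, of instructions of the forms

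$$r_i\leftarrow r_j\pm r_l,\qquad r_i\leftarrow r_j/2,\qquad r_i\leftarrow\rho(r_j),\qquad r_i\leftarrow w_l\,\rho(r_1).$$

Its *value* is the final content of $r_1$. A *$w$-net* is a continuous net in which $k$ connections carry $w_1,\dots,w_k$ and all other weights are rational.

**Lemma 4.1** Let $\Pi_x$ be a register program with $\lambda_x$ instructions, computable from $x$ in polynomial time. Some $w$-net halts in polynomial time on every $x$, with score $2^{-\lambda_x-1}$ times the value of $\Pi_x$.

*Proof.* Each instruction commutes with multiplying all registers by a positive number, and at most doubles their largest absolute value. Precede $\Pi_x$ by a special instruction $r_1\leftarrow1/2$ and $\lambda_x$ halvings of $r_1$. Started from zero registers, the new program produces the required score and keeps all registers in $[-1/2,1/2]$.

There are finitely many possible instructions. By Theorem 1, a rational subnet emits the new program followed by a stop symbol, in a code of fixed length at least 3. A finite automaton, built from $\sigma$-neurons with Boolean values, reads this stream. For each instruction $J$ it has a neuron $g_J$ that is 1 for one step after each occurrence of $J$, and 0 otherwise. The neuron for the stop symbol is $h$.

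Register $r_i$ is held in two neurons $r_i^\pm=\rho(\pm r_i)$. Further neurons compute $m_l(t+1)=\sigma(w_lr_1^+(t))$. The amount $\Lambda_J$ by which $J$ changes its target is then a rational affine function of these neurons. Let the integer $C$ bound all $|\Lambda_J|$ on the unit cube, and set

$$z_J^\pm(t+1)=\sigma\big(\pm\Lambda_J(t)-C(1-g_J(t))\big),$$

$$r_i^\pm(t+1)=\sigma\Big(\pm\Big(r_i^+(t)-r_i^-(t)+\sum_{J\text{ writes }r_i}\big(z_J^+(t)-z_J^-(t)\big)\Big)\Big).$$

If $g_J(t)=0$, both $z_J^\pm(t+1)$ vanish. If $g_J(t)=1$, their difference is $\Lambda_J(t)$, because then $|\Lambda_J(t)|\le1$. The target is updated at time $t+2$ and the $m_l$ at time $t+3$, in time for the next instruction. Take $y^\pm=r_1^\pm$. ∎

**Lemma 4.2** Let a machine $M$ decide $L$ in polynomial time with oracle $S_w$, never asking about a polynomial that vanishes at $w$. Then some $w$-net decides $L$ in polynomial time. If $Q_1,\dots,Q_s$ are the queries of $M$ on $x$, its margin on $x$ is at least $2^{-\mathrm{poly}(|x|)}\prod_i\min(1,|Q_i(w)|)$.

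*Proof.* From $x$ we build in polynomial time a circuit for the computation of $M$, with constants, NOT and AND gates, and one oracle gate for each step of $M$. An oracle gate receives the binary digits of the positive and negative parts of every coefficient of the query, up to a polynomial bound on the size. At steps where $M$ asks nothing, it receives the polynomial 1.

A register program evaluates the gates in order. It keeps a *unit* $e>0$, initially 1. It stores the values $b_0,b_1,\dots$ of the gates evaluated so far in one register, as $e\sum_i2^ib_i$. It can multiply by a power of two by repeated doubling, and it can compute $\min(a,b)=a-\rho(a-b)$ and $|a|=\rho(a)+\rho(-a)$.

If $z=eN$ for an integer $0\le N<2^{i+1}$, then

$$\rho\big(z-(2^i-1)e\big)-\rho\big(z-2^ie\big)$$

is $e$ times the bit of weight $2^i$ in $N$. By removing the bits of a copy of the memory from the top, the program obtains any desired $eb_i$. A NOT gate is evaluated as $e-eb_i$ and an AND gate as $\min(eb_i,eb_j)$. The result, multiplied by the appropriate power of two, is added to the memory.

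At an oracle gate with query $Q$, the program accumulates $a=eQ(w)$ as a sum of terms $\pm2^jw^\nu\cdot eb_i$. Only nonnegative numbers are multiplied by weights here. It then computes the new unit

$$e'=\min(e,|a|)=e\min(1,|Q(w)|)>0.$$

The number $\min(e',\rho(a))$ is $e'$ times the answer of the oracle. Also $\min(e',eb_i)=e'b_i$, so the memory can be rewritten bit by bit in the new unit. The program does this, stores the answer, and replaces $e$ by $e'$.

If $b$ is the value of the output gate, the program ends with value $2eb-e$. It has polynomial length, uses a constant number of registers, and is computable from $x$ in polynomial time without the oracle. Apply Lemma 4.1. ∎

*Proof of Theorem 3.* Model 4 is a special case of model 1. We give the other simulations.

1 **by** 2. Let $w$ list all the weights of the net. By (1), each state at time $t$ is the value at $w$ of an integer polynomial of size $O(t)$. A machine maintains these polynomials. Two queries to $S_w$ per neuron and step tell it which piece of $\varphi_i$ applies, and further queries detect halting and find the sign of the score. By Lemma 3.3, $S_w\in\mathrm P(S_u)$.

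2 **by** 4. Only the zero polynomial vanishes at $u$, and the machine need not ask about it. Apply Lemma 4.2.

2 **by** 3 **and** 3 **by** 2. We use the decomposition of Frank and Tardos [5]. It can be computed by comparisons alone, as Fischer, Polak and Schmidt [4] also show. We include the argument. It rests on the following result [13, (1.39)]: given $a\in\mathbb Q^m$ and a rational $0<\eta<1$, one can find in polynomial time an integer $q$ and a vector $p\in\mathbb Z^m$ with

$$1\le q\le B:=2^{m^2}\eta^{-m},\qquad\|qa-p\|_\infty\le\eta.$$

Given $n$, let $v^1\in\mathbb R^m$ list the values at $u$ of the monomials of degree at most $n$, and put $\eta=2^{-n-2}$. Suppose that $v^i\ne0$ and that its entries are known as integer linear forms in $v^1$. Comparisons identify $\mu=\|v^i\|_\infty$ as such a form. Bisection then gives a rational vector within $\eta/B$ of $v^i/\mu$. From it we obtain $q$ and $p^i$ with $\|qv^i/\mu-p^i\|_\infty\le2\eta$. Put

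$$v^{i+1}=qv^i-\mu p^i.$$

Wherever $v^i/\mu$ has an entry $0$ or $\pm1$, the entry of $v^{i+1}$ is 0. So the support shrinks, and $v^{r+1}=0$ for some $r\le m$. The norms of the linear forms grow by a factor of at most $2B$ per round. Hence $p^1,\dots,p^r$ are computed in time polynomial in $n$ with oracle $S_u$.

Let $c$ be the coefficient vector of a polynomial $Q$ of size at most $n$. In each round,

$$q\,(c\cdot v^i)=\mu\,(c\cdot p^i)+c\cdot v^{i+1},\qquad|c\cdot v^{i+1}|\le\mu/2.$$

Therefore $Q(u)=c\cdot v^1$ has the sign of the first nonzero integer among $c\cdot p^1,\dots,c\cdot p^r$, and is zero if there is none.

Let $\tau_u$ be the concatenation of self-delimiting codes of these lists for $n=2,3,\dots$. Then $\tau_u$ is printable from $S_u$, and $S_u\in\mathrm P(\tau_u)$. ∎

Nets of rectified linear neurons, with $\varphi_i=\rho$, and with weights as in model 1 have the same power. The first simulation applies to them unchanged, and they simulate model 4 because $\sigma(z)=\rho(z)-\rho(z-1)$.

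## 5 Kolmogorov Weights and Transcendence Degree

We come to the main result.

**Theorem 4** *Let $\mathcal F$ be reasonable. Then $\mathcal N_0[\mathcal F]=\mathrm P$, and:*

1. *If $\log\log\in\mathcal F$, then $\mathcal N_1[\mathcal F]=\mathrm P(K[\mathcal F,\mathrm{poly}])=\text{Pref-P}/\mathcal F$.*
2. *If $\mathcal F$ is unbounded, then $\mathcal N_2[\mathcal F]=\mathrm P(\text{io-}K[\mathcal F,\mathrm{poly}])$.*
3. *Let $d\ge3$. If $\mathcal F$ is unbounded, then $\mathcal N_d[\mathcal F]=\mathrm{P/poly}$. Moreover, $\mathcal N_d[O(1)]=\mathrm{P/poly}\cap\mathrm{REC}$.*

The lower bounds in parts 2 and 3 come from storing a sequence in the ratios of very small numbers. Let $\alpha$ be a sequence, and let $\ell_1,\ell_2,\dots$ be integers with $\ell_1\ge2$ and $\ell_{j+1}\ge10\ell_j$. Using the base-four code of [17], define the *blocks*

$$s_j=\sum_{i=1}^{\ell_j}\frac{2\alpha_i+1}{4^i}\in[1/4,1).$$

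**Lemma 5.1** The sequence $\alpha$ is printable from $S_w$ in each of the following cases:

(a) $\varepsilon_j=2^{-\ell_j}$ and $w=\big(\sum_j\varepsilon_j,\ \sum_j\varepsilon_js_j\big)$;

(b) $\varepsilon_j=2^{-\ell_{j+1}}$ and $w=\big(\sum_j\varepsilon_j,\ \sum_{j\text{ odd}}\varepsilon_js_j,\ \sum_{j\text{ even}}\varepsilon_js_j\big)$.

No upper bound is placed on the growth of the $\ell_j$. In case (b), then, each block may lie as far to the right as we wish. The point $w$ is extremely close to each line in a chain of rational lines, in the manner of Khintchine's singular systems [9], and the directions of the lines carry the information.

*Proof.* Put $\eta_j=2^{-8\ell_j}$. In both cases $\sum_{i>j}\varepsilon_i\le\eta_j\varepsilon_j$. Say that a pair $(A,B)$ of rational affine forms in $w$ *exposes* block $j$ if their values satisfy

$$|A-\varepsilon_js_j|\le4\eta_j\varepsilon_j,\qquad|B-\varepsilon_j|\le4\eta_j\varepsilon_j.$$

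Then $B>0$ and $|A/B-s_j|\le16\eta_j\le4^{-(\ell_j+1)}/8$.

Given such a pair, we read the base-four digits of $s_j$ in order. For digit $i\le\ell_j+1$, we bisect with queries "$A-rB>0$?" for dyadic $r$, clearing denominators. This finds $A/B$ within $4^{-i}/8$, and so $4^is_j$ within $1/4$. After the contribution of the earlier digits is removed, $4^is_j$ lies in $\{0\}$, in $[1,2)$ or in $[3,4)$, so the digit is determined. We stop after $n$ digits or at the first digit 0. Thus we either obtain $\alpha_{1:n}$ and are done, or we learn $s_j$ and $\ell_j$ exactly, and $\ell_j<n$. This procedure does not need to know $\varepsilon_j$.

It remains to expose the blocks one after another.

(a) Once $s_1,\dots,s_{j-1}$ are known, so are $\varepsilon_1,\dots,\varepsilon_{j-1}$. Subtracting the corresponding terms from $w$ gives the pair $\big(\sum_{i\ge j}\varepsilon_is_i,\ \sum_{i\ge j}\varepsilon_i\big)$, which exposes block $j$.

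(b) Block $s_1$ is stored in the machine. Once $s_1,\dots,s_j$ are known, so are $\varepsilon_1,\dots,\varepsilon_{j-1}$. Subtraction gives the forms

$$E=\sum_{i\ge j}\varepsilon_i,\qquad V=\varepsilon_js_j+\varepsilon_{j+2}s_{j+2}+\cdots,\qquad W=\varepsilon_{j+1}s_{j+1}+\varepsilon_{j+3}s_{j+3}+\cdots.$$

The number $\varepsilon_j$ may be far too long to write down, but it cancels in $E-V/s_j$. Since $s_j\ge1/4$,

$$\big|E-V/s_j-\varepsilon_{j+1}\big|\le4\sum_{i>j+1}\varepsilon_i\le4\eta_{j+1}\varepsilon_{j+1}.$$

Hence $(W,\ E-V/s_j)$ exposes block $j+1$.

In both cases there are $O(\log n)$ rounds, and all rationals used have $O(n)$ bits. ∎

In these weights, term $j$ occupies only binary positions from $\log(1/\varepsilon_j)$ to $\log(1/\varepsilon_j)+2\ell_j$, so different terms do not overlap. The first $n$ digits of the weights can therefore be written down in polynomial time from the pairs $(\varepsilon_j,s_j)$ with $\varepsilon_j\ge2^{-n}$.

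*Proof of Theorem 4.* Choose a transcendence basis among the weights of a net and take fractional parts. By Theorem 3, $\mathcal N_d[\mathcal F]$ is then the union of the classes $\mathrm P(S_u)=\mathrm P(\tau_u)$, where $u$ ranges over the algebraically independent tuples of at most $d$ numbers in $(0,1)\cap K[\mathcal F,\mathrm{poly}]$. The empty tuple gives P, and we disregard it from now on. By Lemma 3.3, we also have $\mathrm P(S_w)\subseteq\mathcal N_d[\mathcal F]$ for every $d$-tuple $w$ of such numbers, independent or not.

When $\mathcal F$ is unbounded, fix an unbounded, nondecreasing, polynomial-time computable $g\in\mathcal F$.

**Three or more weights.** Every $\mathrm P(\tau_u)$ is contained in P/poly. If $u$ is computable, then $S_u$ is recursive: a nonzero polynomial has a nonzero value at $u$, so approximations eventually reveal its sign. This proves both upper bounds.

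Conversely, let $L\in\mathrm P(\alpha)$, and let $\mathcal F$ be unbounded. Put $\ell_1=2$, and let $\ell_{j+1}$ be the least $n\ge10\ell_j$ with $g(n)\ge\ell_j$. Take $w$ from Lemma 5.1(b). The numbers $\ell_j\le n$ can be listed in time polynomial in $n$. If $\varepsilon_j\ge2^{-n}$, then $\ell_{j+1}\le n$ and hence $\ell_j\le g(n)$. So the first $n$ digits of each weight are computed in polynomial time from the first $g(n)$ bits of the seed $\alpha$. Thus $L\in\mathrm P(S_w)\subseteq\mathcal N_3[\mathcal F]$.

If $L$ is recursive, take $\alpha$ recursive. Put instead $\ell_{j+1}=10\ell_j+t_j$, where $t_j$ is the time that a fixed machine needs to print $\alpha_{1:\ell_j}$. Given $n$, run these computations in turn, and abandon the $j$th as soon as it shows that $\ell_{j+1}>n$. This yields in polynomial time all the terms needed for $n$ digits. The three weights are polynomial-time computable, and $L\in\mathcal N_3[O(1)]$.

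**One weight.** Theorem 2 gives $\text{Pref-P}/\mathcal F\subseteq\mathcal N_1[\mathcal F]$. For the converse, we show that $\tau_u\in K[\mathcal F,\mathrm{poly}]$ for each transcendental $u\in(0,1)\cap K[\mathcal F,\mathrm{poly}]$.

Call a prime $P\in\mathbb Z[X]$ of size $s$ *exceptional* if $|P(u)|<2^{-2s^4}$. By Lemma 3.4, two distinct exceptional primes of sizes $s\le s'$ have $s'>s^2$. So the index $\lfloor\log\log s\rfloor+1$ is different for different exceptional primes. Let $\xi$ be a sequence that records, at this index, the sign at $u$ of each exceptional prime.

To answer a nonzero query of size at most $m$, factor it. For each prime factor $P$, of size $s\le3m$, compute $P(u)$ with error less than $2^{-2s^4-1}$. If the result has absolute value at least $2^{-2s^4-1}$, its sign is right. Otherwise $P$ is exceptional, and its sign is found in $\xi$. This uses polynomially many digits of $u$ and at most $\log\log(3m)+1$ bits of $\xi$.

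Since $\tau_u$ is printable from $S_u$, interleaving $\xi$ with the seed of $u$ gives a seed for $\tau_u$. Printing $n$ bits reads $O(f(p(n))+\log\log n)$ bits of it, for some $f\in\mathcal F$ and polynomial $p$. This bound is in $\mathcal F$.

**Two weights, lower bound.** Let $\alpha\in\text{io-}K[\mathcal F,\mathrm{poly}]$ with bounds $f$ and $p$. We may assume that both are positive and nondecreasing, and that $f$ is unbounded and polynomial-time computable. Among the lengths at which $\alpha$ has a short program, choose $\ell_1\ge2,\ell_2,\dots$ with

$$\ell_{j+1}\ge10\ell_j,\qquad f(\ell_{j+1})\ge2f(\ell_j).$$

Take $w$ from Lemma 5.1(a). As a seed, concatenate self-delimiting codes of the short programs for the words $\alpha_{1:\ell_j}$. The $j$th code takes at most $4f(\ell_j)$ bits, so the first $j$ take at most $8f(\ell_j)$.

Given $n$, read $8f(n)$ bits of the seed, and run each complete program found there for $p(n)$ steps. This produces every $\alpha_{1:\ell_j}$ with $\ell_j\le n$, and hence $n$ digits of both weights. So they lie in $K[\mathcal F,\mathrm{poly}]$, and $\mathrm P(\alpha)\subseteq\mathrm P(S_w)\subseteq\mathcal N_2[\mathcal F]$.

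**Two weights, upper bound.** Let $u$ consist of one or two algebraically independent numbers in $(0,1)\cap K[\mathcal F,\mathrm{poly}]$. We show that $\tau_u\in\text{io-}K[\mathcal F,\mathrm{poly}]$.

Let $M$ print $n$ bits of $\tau_u$ with oracle $S_u$. Clock it so that, whatever answers it receives, it runs in polynomial time and asks only nonzero queries of size at most $q(n)$, for an increasing polynomial $q$. For $m\ge3q(1)$, let $n(m)$ be the largest $n$ with $3q(n)\le m$.

*Trial $m$* runs $M$ on $n(m)$ twice, once with the guess "positive" and once with the guess "negative". Each query is factored, and each prime factor is evaluated at $u$ with error less than $2^{-m^7-1}$. If the result has absolute value at least $2^{-m^7-1}$, its sign is right and is used. Otherwise the prime is *doubtful* and receives the guessed sign. The trial *succeeds* if at most one distinct prime is doubtful in the two runs together.

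A trial takes time polynomial in $m$ and needs only polynomially many digits of $u$. A doubtful prime has size at most $m$ and absolute value less than $2^{-m^7}$ at $u$. So infinitely many trials succeed, by Lemma 3.5 (with $b=0$ if $u$ is a single number). No prime that occurs vanishes at $u$. Hence, in a successful trial, one of the two runs receives only correct answers and prints the first $n(m)$ bits of $\tau_u$.

For each $k$, let $m_k$ be the least $m$ such that $g(m)\ge k$ and trial $m$ succeeds. Consider the program that contains $k$, the right guess for trial $m_k$, and the seed bits of $u$ needed for the trials up to $m_k$. It finds $m_k$ by performing the trials in order, and prints the result of the indicated run. Its time is polynomial in $m_k$. Its length is $O(f(p(m_k))+g(m_k))$ for some $f\in\mathcal F$ and polynomial $p$.

Since $m_k<3q(n(m_k)+1)$, the time is polynomial in $n(m_k)$, and the length is bounded by a fixed member of $\mathcal F$ evaluated at $n(m_k)$. Finally $n(m_k)\to\infty$, so $\tau_u\in\text{io-}K[\mathcal F,\mathrm{poly}]$. ∎

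Three consequences deserve mention.

- For $\mathcal F=O(\log n)$, the nets of [2] decide Pref-P/log. The same nets, with three irrational weights and read by comparing two outputs, decide all of P/poly.
- For $\mathcal F=O(1)$, the nets of [2] decide P, and reach $\mathrm{P/poly}\cap\mathrm{REC}$ when arbitrary recursive weights are allowed. With a comparison at the output, three polynomial-time computable weights reach that class. The time needed to compute the weights has no bearing on the power of the net.
- The collapse also holds for Blum–Shub–Smale machines. On binary inputs, polynomial time with arbitrary real constants equals polynomial time without constants but with polynomial advice [1]. A machine with constants $w$ can decide $S_w$, so the proof of part 3 replaces that advice by three constants in $K[\mathcal F,\mathrm{poly}]$, for any unbounded reasonable $\mathcal F$.

The continuous nets obtained in part 3 have extremely small margins. This is unavoidable, since a margin of $2^{-\mathrm{poly}(n)}$ permits truncating the weights and brings us back to Theorem 2. Theorem 4 gives no exact description in two cases: one weight when $\log\log\notin\mathcal F$, and two weights when $\mathcal F=O(1)$. The separations of the next section cover these cases too.

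## 6 Two Hierarchy Theorems

We first show that three is the exact number of weights at which the collapse occurs. As in [2], write $\mathcal F\prec\mathcal G$ if some polynomial-time computable $s\in\mathcal G$ satisfies $s=o(n)$ and $f\circ p=o(s)$ for all $f\in\mathcal F$ and polynomials $p$. We need a standard counting fact.

**Lemma 6.1** There is a sequence $\gamma$ such that, for all $n\ge2$, no program of length at most $n/4$ prints $\gamma_{1:n}$ and halts. There is a recursive such $\gamma$ if only programs that halt within $2^{n/2}$ steps are considered.

*Proof.* For $k\ge1$, there are fewer than $2^{2^{k-1}}$ programs of length less than $2^{k-1}$. Choose the segment of $\gamma$ in positions $2^{k-1}+1,\dots,2^k$ to differ from the corresponding segment of each of their outputs. This takes care of $2^k\le n<2^{k+1}$. For the second claim, run the programs for only $2^{2^k}$ steps. ∎

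**Theorem 5** *Let $\mathcal F$ and $\mathcal G$ be reasonable.*

1. *If $\mathcal F\prec\mathcal G$, then $\text{Pref-P}/\mathcal G\not\subseteq\mathcal N_2[\mathcal F]$. Hence $\mathcal N_d[\mathcal F]\subsetneq\mathcal N_d[\mathcal G]$ for $d=1,2$.*
2. *If every member of $\mathcal F$ is $n^{o(1)}$, then $\mathcal N_{d+1}[O(1)]\not\subseteq\mathcal N_d[\mathcal F]$ for $d=0,1,2$. Hence*
$$\mathcal N_0[\mathcal F]\subsetneq\mathcal N_1[\mathcal F]\subsetneq\mathcal N_2[\mathcal F]\subsetneq\mathcal N_3[\mathcal F]=\mathcal N_4[\mathcal F]=\cdots.$$

*Proof.* 1. Let $s$ witness $\mathcal F\prec\mathcal G$, and take the first sequence $\gamma$ of Lemma 6.1. The language

$$L=\{\,0^n1^i\mid1\le i\le s(n),\ \gamma_i=1\,\}$$

is in $\text{Pref-P}/\mathcal G$. It is not recursive, which settles the case $\mathcal F=O(1)$.

Let $\mathcal F$ be unbounded, and suppose that $L\in\mathrm P(\alpha)$ with $\alpha\in\text{io-}K[\mathcal F,\mathrm{poly}]$, via a nondecreasing $f\in\mathcal F$. For some increasing polynomial $p$, the word $\gamma_{1:s(n)}$ is computable from $n$ and $\alpha_{1:p(n)}$. Take a large $N$ for which $\alpha_{1:N}$ has a program of length at most $f(N)$, and let $n$ be largest with $p(n)\le N$. Since $N$ determines $n$, the word $\gamma_{1:s(n)}$ has a program of length $O(f(p(n+1)))=o(s(n))$. This contradicts the choice of $\gamma$.

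2. Enlarging $\mathcal F$, we may assume that $\log\log\in\mathcal F$. Let $\gamma$ now be the recursive sequence of Lemma 6.1.

For $d=2$, the tally set with characteristic sequence $\gamma$ is in $\mathrm{P/poly}\cap\mathrm{REC}=\mathcal N_3[O(1)]$. If it were in $\mathcal N_2[\mathcal F]$, the argument of part 1 would give, for infinitely many $n$, a program of length $n^{o(1)}$ that prints $\gamma_{1:n}$ in polynomial time. This is impossible.

For $d=1$, put $\ell_1=2$ and $\ell_{j+1}=20\ell_j+t_j$, where $t_j$ is the time that a fixed machine needs to print $\gamma_{1:20\ell_j}$. Let $\alpha$ agree with $\gamma$ on the intervals $(\ell_j,20\ell_j]$ and be 0 elsewhere. All the words $\alpha_{1:\ell_j}$ with $\ell_j\le n$ can be computed in time polynomial in $n$. So the weights of Lemma 5.1(a) are polynomial-time computable, and the tally set of $\alpha$ is in $\mathcal N_2[O(1)]$.

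If this set were in $\mathcal N_1[\mathcal F]=\mathrm P(K[\mathcal F,\mathrm{poly}])$, every $\alpha_{1:n}$ would have a polynomial-time program of length $n^{o(1)}$. For large $n=20\ell_j$, supplying also the first $n/20$ bits of $\gamma$ would give a polynomial-time program for $\gamma_{1:n}$ of length less than $n/4$. This is again impossible.

For $d=0$, the language built in the proof of Theorem 6 below is in $\mathcal N_1[O(1)]$ and not in P. ∎

A fourth weight is thus useless when the margin is unrestricted. With a bound on the margin this is no longer so. Let $\mathcal E_d$ be the class of languages decided in polynomial time by continuous nets whose weights are polynomial-time computable and have transcendence degree at most $d$, and whose margin on inputs of length $n$ is at least $2^{-2^{p(n)}}$ for some polynomial $p$.

To separate these classes, we show that $d$ weights can produce at most $d$ widely separated degrees of smallness. This is a quantitative form of the classical fact that transcendence degree bounds the rank of a valuation.

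**Lemma 6.2** Let the tuple $w$ have transcendence degree at most $d$. For large $n$, there are no polynomials $Q_0,\dots,Q_d$ of size at most $n$, nonzero at $w$, such that the numbers $D_i=-\log|Q_i(w)|$ satisfy

$$D_0\ge n^{d+2},\qquad D_{i+1}\ge n^{d+2}D_i\quad(0\le i<d).$$

*Proof.* Suppose that they exist, and put $y_i=Q_i(w)$. Consider the polynomials $A(Y_0,\dots,Y_d)$ of degree less than $k$ in each variable, with integer coefficients in $[0,2^{kn})$. There are $2^{k^{d+2}n}$ of them. Each $A(Q_0,\dots,Q_d)$ has size $O(kn)$. By (2), applied with a common $t$, these polynomials take at most $2^{c(kn)^{d+1}}$ values at $w$, where the integer $c$ depends only on $w$ and $d$.

Take $k=(c+1)n^d$. Then two of the values coincide. Subtracting gives a nonzero $A$ with $A(y)=0$ and coefficients of absolute value less than $2^{kn}$.

Let $Y^\nu$ be the monomial of $A$ for which $(\nu_d,\dots,\nu_0)$ is lexicographically least. Let $Y^{\nu'}$ be any other monomial of $A$, and let $i$ be the largest index at which they differ. For large $n$,

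$$|y^{\nu'}|/|y^\nu|\le2^{-D_i+k(D_0+\cdots+D_{i-1})}\le2^{-D_i/2}\le2^{-n^{d+2}/2}.$$

The other terms of $A(y)$ therefore add up, in absolute value, to at most $k^{d+1}2^{kn}2^{-n^{d+2}/2}|y^\nu|<|y^\nu|$. This contradicts $A(y)=0$. ∎

**Theorem 6** (HIERARCHY IN THE NUMBER OF WEIGHTS) *For every $d\ge0$, $\ \mathcal E_d\subsetneq\mathcal E_{d+1}$.*

*Proof.* Put $r=d+1$. Define $T_j=r+1+j$ for $1\le j\le r$, and $T_{j+r}=2^{T_j}$. By induction this sequence is strictly increasing. So $T_{j+1}\ge2T_j$ for $j>r$, the differences $T_{j+1}-T_j$ tend to infinity, and then so do the ratios $T_{j+1}/T_j$. As $\log\log T_j=T_{j-2r}$ for $j>2r$, we get

$$\frac{\log\log T_{j+1}}{\log\log T_j}\to\infty. \tag{3}$$

**The language.** We choose signs $b_j$ by Rabin's cancellation method [15]. Put $b_j=1$ for $j\le r$. For $j>r$, let $x_j=0^{T_{j-r}}$, and look for the least unmarked $e\le j$ such that the $e$th Turing machine halts on $x_j$ within $T_j$ steps. If there is one, mark it, and put $b_j=-1$ if it accepts. In all other cases put $b_j=1$. The signs $b_1,\dots,b_j$ are computable in time polynomial in $T_j$. Let

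$$L=\{\,x\mid T_{j-r}\le|x|<T_{j-r+1}\text{ for some }j>r\text{ with }b_j=1\,\}.$$

A machine that decides $L$ is never marked, so it takes more than $T_j=2^{|x_j|}$ steps on $x_j$ for all large $j$.

**$L$ is in $\mathcal E_{d+1}$.** For $1\le i\le r$, let

$$w_i=\frac13+\sum_{j\equiv i\ (\mathrm{mod}\ r)}b_j2^{-T_j}\in(0,1).$$

These weights are polynomial-time computable. Indeed, given $n$, choose $n'\in[n,n+2]$ such that neither $n'+1$ nor $n'+2$ is an exponent $T_j$ of this series. The partial sum over $T_j\le n'$, including the term $1/3$, is at distance at least $2^{-n'}/3$ from every multiple of $2^{-n'}$. The remainder has absolute value at most $2^{-n'}/4$, so it does not affect the first $n'$ digits.

Inputs shorter than $T_1$ are rejected. On any other input $x$, an oracle machine finds the $j$ with $T_{j-r}\le|x|<T_{j-r+1}$ and computes $b_1,\dots,b_{j-r}$, in time polynomial in $|x|$. From the weight that contains term $j$ it subtracts $1/3$ and all earlier terms, and it asks for the sign of the result. That sign is $b_j$. The absolute value is at least $2^{-T_j-1}$, and $T_j\le2^{|x|}$. Lemma 4.2 gives $L\in\mathcal E_{d+1}$.

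**$L$ is not in $\mathcal E_d$.** Suppose that a net with tuple of weights $v$ witnesses $L\in\mathcal E_d$. As in the proof of Theorem 3, its score on $x_j$ is $Q_j(v)$ for a polynomial $Q_j$ of size polynomial in $|x_j|$. Put $D_j=-\log|Q_j(v)|$. The bound on the margin gives $\log D_j\le(\log T_j)^{O(1)}$.

Since the net is continuous, rounding errors grow by at most a constant factor per step. So a Turing machine can compute the score on $x$ within $2^{-k}$ in time polynomial in $|x|+k$. By increasing $k$ until the sign is certain, it decides $L$, spending time polynomial in $|x_j|+D_j$ on $x_j$. Hence $D_j\ge T_j^{\Omega(1)}$ for large $j$. Together, the two bounds give

$$\log\log D_j=\Theta(\log\log T_j).$$

The words $x_j,\dots,x_{j+d}$ have length at most $T_{j-1}$. So $Q_j,\dots,Q_{j+d}$ have size at most $n=T_{j-1}^{\,c}$ for a constant $c$. By (3), for large $j$ we have $D_j\ge n^{d+2}$, and $D_{i+1}\ge D_i^2\ge n^{d+2}D_i$ for $j\le i<j+d$. This contradicts Lemma 6.2. ∎
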